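# Characterizing α-protection over continuous attributes: from t-closeness to two-party conversations

Claude

*Autonomous unpublished manuscript*

**Abstract.** t-closeness implies α-protection, a bound on discrimination in every context of a dataset, but it is far from necessary. We give a criterion that is necessary and sufficient up to arbitrarily small slack. Consider all randomized recodings of the non-discriminatory attributes of a population into any number of continuous attributes, with contexts that may contain disjunctive items. For every continuous discrimination measure, α-protective recodings attain the same information loss as trees of cuts in which only mixtures of sibling nodes are checked. For Lipschitz measures and fixed numbers of groups and decisions, a linear program of polynomial size approximates the optimal trade-off.

For binary groups and decisions and the two-sided risk difference, we also identify the limit of small α. What an α-protective dataset with continuous attributes discloses about group and decision is within $O(\sqrt\alpha)$ of what a conversation between two parties discloses, one holding the group and the other the decision. The constant does not depend on the number of attributes, the rate is optimal, and every conversation arises in the limit. The bound fails for unrestricted binary attributes.

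**Keywords.** Non-discrimination, α-protection, t-closeness, Simpson's paradox, bi-martingales.

## 1 Introduction

Data sanitization buys a formal guarantee at the price of information loss. In privacy, a standard guarantee is t-closeness [10]: in each block of indistinguishable individuals, the distribution of a sensitive attribute stays near its overall distribution. In discrimination analysis, the guarantee is α-protection [14]: in each context described by an itemset, a measure such as the gap in denial rates between two groups stays below α. The first condition concerns disjoint blocks and survives their merging. The second concerns exponentially many overlapping contexts, and Simpson's paradox prevents it from surviving merges.

Ruggieri [13] linked the two models. If the decision is treated as the sensitive attribute, t-closeness implies α-protection, with $\alpha=2t$ for the risk difference. Anonymization algorithms can therefore control discrimination. This sufficient condition is severe, however, since it makes the published attributes nearly useless for predicting the decision. It leaves two questions open:

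- A bank wants to describe its applicants so that no context shows discrimination. How much information can *any* such description retain?
- An authority is told that a dataset is α-protective. What does this imply about the information that the dataset carries on groups and decisions?

We answer both questions for continuous attributes, with no bound on their number.

For the first question, we consider all randomized recodings of the non-discriminatory attributes, and contexts with disjunctive items. Up to arbitrarily small slack, the α-protective recodings are as informative as certain trees of cuts, and no more (Thm. 6). A tree qualifies if all mixtures of any two siblings are α-protective. Thus one check per cut replaces the check of all contexts. This holds for every continuous measure, every threshold, and any numbers of groups and decisions. If those numbers are fixed and the measure is Lipschitz, the optimal loss can be approximated in polynomial time (Thm. 8).

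For the second question, we take binary groups and decisions and protect both groups. Imagine two parties who know, respectively, the group and the decision of an individual, and who exchange public messages. 0-closeness is the case in which the second party says nothing. We prove that α-protection of range contexts places the information disclosed by a dataset within $C\sqrt\alpha$ of that disclosed by such a conversation, for an absolute constant $C$ (Thm. 11). Every conversation arises in the limit, and the rate is optimal (Thm. 12). The bound also covers balanced partitions of finite tables, but not arbitrary datasets with binary attributes (Thm. 14).

Our recodings are not generalizations of the original values. They act on a population, and they may use a very large number of attributes. Moreover, α-protection constrains only the contexts of the released attributes, so a reader who decodes the release can form other groups. The results determine what the model permits, and we do not offer them as a practical sanitizer.

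Sect. 2 fixes notation. Sect. 3 proves the tree criterion, and Sect. 4 turns it into a linear program. Sect. 5 relates α-protection to conversations. Sect. 6 discusses related work, and Sect. 7 concludes. Appendix A proves the analytic lemma behind the rate $\sqrt\alpha$.

## 2 Preliminaries

A *dataset* is a probability distribution of a tuple $(A,S,Y)$. Here $A=(A_1,\dots,A_d)$ are real-valued potentially non-discriminatory (PND) attributes, $S$ is the group, and $Y$ is the decision. Both $S$ and $Y$ take finitely many values. A relational table is identified with its empirical distribution. An attribute is *continuous* if none of its values has positive probability.

The *contingency table* $M(B)$ of an event $B$ is the distribution of $(S,Y)$ given $B$. A *discrimination measure* is a real function $f$ of contingency tables.

**Definition 1.** A *context* is an event $\{A_1\in B_1,\dots,A_d\in B_d\}$ of positive probability, where the $B_i$ are Borel sets. It is a *range context* if the $B_i$ are intervals. A dataset is *α-protective* w.r.t. $f$ if $f(M(B))\le\alpha$ for every context $B$.

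Contexts are the covers of itemsets with disjunctive items, as in [13, Def. 13].

When $S$ and $Y$ are binary, a contingency table has three affine coordinates:

- the share $x$ of the protected group;
- the share $y$ of negative decisions;
- the share $r$ of protected individuals with a negative decision.

Put $c=r-xy$. The risk difference and the extended difference of [13] satisfy $c=x(1-x)\,RD=x\,ED$ whenever both groups are present, and $c=0$ otherwise. Hence either of $|RD|\le\alpha$ and $|ED|\le\alpha$ implies $|c|\le\alpha$. The *parity table at* $(x,y)$ is the one with $c=0$. A direct computation gives

$$c\big((1-s)M_0+sM_1\big)=(1-s)\,c_0+s\,c_1+s(1-s)(x_1-x_0)(y_1-y_0).\tag{1}$$

The last term is the source of Simpson's paradox.

The input of sanitization is a population with finitely many *blocks*, one for each combination of PND values. Block $w$ has mass $\mu(w)>0$ and contingency table $M_w$. We write $W$ for the block of a random individual, and $\mathcal C$ for the convex hull of the tables $M_w$. The measures $RD$ and $ED$ are continuous on $\mathcal C$ if every block contains both groups. The ratio measures of [13] are continuous on $\mathcal C$ if all entries of the $M_w$ are positive.

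**Definition 2.** A *recoding* is a random variable $A$ generated from $W$ alone, that is, independent of $(S,Y)$ given $W$. Fix a finite set $\mathcal O$ of reports and costs $\ell(w,o)\in[0,1]$. The *loss* of $A$ is the minimum of $E\,\ell(W,\psi(A))$ over all decoders $\psi$.

Examples are the error in reconstructing the PND values and the error in predicting the decision. A recoding is *continuous* if it is a vector of continuous attributes. It is *α-protective* if the dataset $(A,S,Y)$ is.

## 3 A criterion for α-protection

### 3.1 Allowable trees

**Definition 3.** A *tree of cuts* is a recoding whose value is a leaf of a finite binary tree, each leaf having positive probability. Let $M_v$ be the contingency table of the individuals routed through node $v$. The tree is *α-allowable* if $f(M_{\rm root})\le\alpha$, and $f\le\alpha$ on the segment $[M_u,M_v]$ for every pair of siblings $u,v$.

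Every mixture of t-close blocks is t-close. So the anonymity approach of [13] controls the whole convex hull of the leaves, whereas Def. 3 controls only one segment per cut. The following configuration, known from [1, 18], shows the difference.

**Example 4.** Take four blocks of equal mass, with parity tables at

$$(0.9,\,0.7),\qquad(0.3,\,0.9),\qquad(0.1,\,0.3),\qquad(0.7,\,0.1).$$

Each block has $RD=0$, and so does the population. By (1), no union of two blocks has $RD=0$. The union of the first and the third has $RD=0.32$.

Consider the following random walk. From $(0.5,0.5)$, move $x$ by $\pm0.2$ and then $y$ by $\pm0.2$, with equal probabilities. From the corner $(0.7,0.7)$, move to the block $(0.9,0.7)$ with probability $2/3$, and to the corner $(0.3,0.7)$ otherwise. Treat the other corners by rotation.

Each move has mean zero and changes one coordinate, so $x$, $y$ and $xy$ are martingales. Let $W$ be the block finally reached, which is uniform by symmetry. The first $k+2$ moves form a tree of cuts in which every node has a parity table. By (1), this tree is 0-allowable w.r.t. $|RD|$. It identifies $W$ with probability at least $1-3^{-k}$.

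In a t-close release, by contrast, the conditional rate of negative decisions lies within $t$ of $0.5$. No block can then have posterior probability above $(0.4+t)/0.6$. Hence $W$ is misidentified with probability at least $1/3-5t/3$.

### 3.2 Disclosing a tree in order

We need attributes that reveal the leaf of a tree when read together, while any context learns essentially only an initial part of the path to it.

Fix a finite binary tree with positive probabilities on its leaves. Let $e_v$ be the distribution of the leaf given that the path passes through $v$. Let $\Gamma$ be the union of $\{e_{\rm root}\}$ and the segments $[e_u,e_v]$ between siblings. Distances between distributions are taken in $\ell_1$. A *Bernoulli sum* is a sum of finitely many independent $\{0,1\}$-valued variables with arbitrary parameters.

**Lemma 5.** *For every $\delta>0$ there is a periodic function $g$ from the integers to distributions on the leaves such that:*

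*(a) $g(n)$ is a point mass for all but a fraction $\delta$ of a period;*

*(b) the average of $g$ over a period is within $\delta$ of $e_{\rm root}$;*

*(c) $E\,g(N)$ is within $\delta$ of $\Gamma$ for every Bernoulli sum $N$.*

*Proof.* A Bernoulli sum $N$ of variance $\sigma^2>0$ has a log-concave, hence unimodal, distribution. By unimodality and Fourier inversion,

$$d_{TV}(N,N+1)=\max_n\Pr(N=n)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos s)}\,ds\le\frac1\sigma.\tag{2}$$

We argue by induction on the tree. For a single leaf, take $g$ constant. Otherwise, let the children $u_0,u_1$ of the root have probabilities $\lambda$ and $1-\lambda$. Put $I=[e_{u_0},e_{u_1}]$ and $\eta=\delta/4$. Let $g^0,g^1$ be functions for the two subtrees, with error $\eta$ and a common period $m$.

Call an $m$-periodic function $G$, with values in the distributions on the leaves, *good* if:

- its average over a period is within $2\eta$ of $I$; and
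- $E\,G(N)$ is within $2\eta$ of $\Gamma$ for every Bernoulli sum $N$.

Both $g^0$ and $g^1$ are good. We claim that they are joined by a polygonal path of good functions.

If $G$ is good, so is $(1-s)G(\cdot)+sG(\cdot+1)$ for $0\le s\le1$, because this operation only adds one Bernoulli variable to $N$. Iterating it with $s=1/2$ makes $g^i$ converge uniformly to its average. After finitely many steps, all values are within $2\eta$ of $I$. The functions with this property form a convex set of good functions, and the claim follows.

Traverse the path forth and back to get a Lipschitz loop $G_s$ of good functions, indexed by $s\in\mathbb R/\mathbb Z$. Parametrize it so that $G_s=g^0$ on an arc of length $(1-\eta)\lambda$, and $G_s=g^1$ on an arc of length $(1-\eta)(1-\lambda)$. Let $\Lambda$ be its Lipschitz constant. For a large multiple $m'$ of $m$, define

$$g(n)=G_{n/m'}(n).$$

As $m'\to\infty$, the errors in (a) and (b) are at most $2\eta+o(1)$ and $3\eta+o(1)$, respectively. For (c), let $N$ have variance $\sigma^2$. We distinguish two cases.

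If $\sigma\le\sqrt{m'}$, put $s=E N/m'$. Then $E\,g(N)$ is within $\Lambda/\sqrt{m'}$ of $E\,G_s(N)$, which is within $2\eta$ of $\Gamma$.

If $\sigma>\sqrt{m'}$, then by (2), $E\,g(N)$ is within $2m/\sqrt{m'}$ of the expectation of $\frac1m\sum_{j=0}^{m-1}g(N+j)$. This random vector is within $\Lambda m/m'$ of the period average of $G_{N/m'}$, hence within $2\eta+\Lambda m/m'$ of $I$. So is its expectation, since $I$ is convex.

Both estimates are uniform in $N$, so a large $m'$ suffices. □

### 3.3 From α-protection to trees, and back

**Theorem 6.** *Let $f$ be continuous on $\mathcal C$, and let $\varepsilon>0$.*

*(i) For every α-protective continuous recoding, there is an α-allowable tree whose loss is larger by at most $\varepsilon$.*

*(ii) For every α-allowable tree, there is an $(\alpha+\varepsilon)$-protective continuous recoding from which the leaf can be recovered with probability at least $1-\varepsilon$. The same holds with binary attributes in place of continuous ones.*

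*Proof.* (i) Cut every attribute at the multiples of $2^{-k}$ in $[-k,k]$. By martingale convergence, the distribution of $W$ given the resulting cell tends to its distribution given $A$. So for large $k$, the loss of the cell is within $\varepsilon$ of the loss of $A$. Make the cuts one at a time, discarding null cells. This gives a tree of cuts whose nodes are contexts.

Two siblings $u,v$ differ in one attribute $A_i$, which they restrict to disjoint sets $B_u,B_v$. Let $B$ be their parent. The vector measure

$$D\mapsto\Pr(B,\ A_i\in D,\ S=\cdot\,,\ Y=\cdot)$$

has no atoms. By Lyapunov's theorem, the range of an atomless finite-dimensional vector measure is convex. So $B_u$ has a subset carrying any prescribed fraction of its vector measure, and the same holds for $B_v$. Restricting $A_i$ to the union of two such subsets realizes any point of $[M_u,M_v]$ as the table of a context. Hence the tree is α-allowable.

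(ii) Let $q_j$ be the probability of leaf $j$, and apply Lemma 5 with a small $\delta$. Let $N_0$ be binomial with parameters $d$ and $1/2$. It becomes uniform modulo the period of $g$ as $d$ grows. So for large $d$:

- $\tilde q=E\,g(N_0)$ is within $2\delta$ of $q$;
- $g(N_0)$ is a point mass with probability at least $1-2\delta$.

Given the leaf $j$, draw $Z\in\{0,1\}^d$ according to

$$\Pr(Z=z\mid j)=2^{-d}\,g_j(z_1+\dots+z_d)/\tilde q_j .$$

Release $A_i=Z_i+U_i$, where the $U_i$ are independent and uniform on $[0,1)$.

Given a context, let $\omega_i(b)$ be the length of $B_i\cap[b,b+1)$, for $b=0,1$. The posterior probability of leaf $j$ in the context is proportional to

$$\frac{q_j}{\tilde q_j}\sum_z g_j(z_1+\dots+z_d)\prod_i\omega_i(z_i),\qquad\text{and hence to}\qquad\frac{q_j}{\tilde q_j}\,E\,g_j(N).$$

Here $N$ is the Bernoulli sum with parameters $\omega_i(1)/(\omega_i(0)+\omega_i(1))$. As $\delta\to0$, all ratios $q_j/\tilde q_j$ tend to 1. By Lemma 5(c), the distance of the posterior from $\Gamma$ tends to 0, uniformly over contexts.

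The table of the context is the image of the posterior under the affine map $e\mapsto\sum_je_jM_j$. This map sends $\Gamma$ to points where $f\le\alpha$. Since $f$ is uniformly continuous on $\mathcal C$, the recoding is $(\alpha+\varepsilon)$-protective for small $\delta$.

When $g(Z_1+\dots+Z_d)$ is a point mass, it sits on the true leaf. This event fails with probability at most $2\delta\max_jq_j/\tilde q_j$, which is below $\varepsilon$ for small $\delta$.

For binary attributes, release $Z$ itself and let $\omega_i$ be the indicator of $B_i$. □

Let $L(\alpha)$ be the infimum of the loss over α-protective continuous recodings with any number of attributes. Let $L_{\rm tree}(\alpha)$ be the infimum over α-allowable trees. Since costs lie in $[0,1]$, Thm. 6 gives the following.

**Corollary 7.** *If $f$ is continuous on $\mathcal C$, then $L(\alpha+\varepsilon)\le L_{\rm tree}(\alpha)\le L(\alpha)$ for every $\varepsilon>0$.*

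In particular, for every $\alpha>0$, the population of Ex. 4 can be released α-protectively w.r.t. $|RD|$ with arbitrarily small loss of information.

## 4 Computing the optimal trade-off

The α-protective contingency tables do not form a convex set. The tree criterion nevertheless yields a linear program. In this section, $\|\cdot\|$ is the maximum norm on contingency tables, and all input data are rational.

**Theorem 8.** *Fix the numbers of groups and decisions. Let $f$ be $K$-Lipschitz on all contingency tables, with $K\ge1$, and computable in polynomial time. Let $\alpha\ge f(M_{\rm root})$ and $0<\varepsilon\le1$. In time polynomial in the input size, $K$ and $1/\varepsilon$, one can compute a number $V$ with*

$$L(\alpha+\varepsilon)\le V\le L(\alpha)+\varepsilon .$$

*Proof.* Put $\rho=\varepsilon/(5K)$, $T=\lceil4/(\rho^2\varepsilon)\rceil$ and $h=1/\lceil(2T+2)/\rho\rceil$. A *grid table* is a table whose entries are multiples of $h$. Every table is within $h$ of a grid table. A *state* is a grid table $\tau$ with $f(\tau)\le\alpha+Kh$. Let $\tau_0$ be the rounding of $M_{\rm root}$.

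The program has two kinds of nonnegative variables:

- flows $\phi_k(\tau,\tau')$, for $1\le k\le T$ and states with $\|\tau-\tau'\|\le2\rho$;
- terminal masses $\pi(\tau,o,w)$, for states $\tau$, reports $o$ and blocks $w$.

One unit of flow leaves $\tau_0$ at step 1, and flow is conserved between steps. The flow that reaches $\tau$ at step $T$ equals $\sum_{o,w}\pi(\tau,o,w)$. The remaining constraints are

$$\Big\|\sum_{\tau'}\phi_k(\tau,\tau')(\tau'-\tau)\Big\|\le2h\sum_{\tau'}\phi_k(\tau,\tau'),\tag{3}$$

$$\Big\|\sum_w\pi(\tau,o,w)(M_w-\tau)\Big\|\le h\sum_w\pi(\tau,o,w),\qquad\sum_{\tau,o}\pi(\tau,o,w)=\mu(w).\tag{4}$$

Let $V$ be the minimum of $\sum\pi(\tau,o,w)\,\ell(w,o)$. This is a linear program of polynomial size.

*From a solution to a tree.* The flows define a Markov chain $\tau_0,\dots,\tau_T$, and $\pi$ then draws a pair $(o,W)$. The law of $W$ is $\mu$. So $(\tau_1,\dots,\tau_T,o)$ is a recoding in the form of a multiway tree, with loss at most $V$.

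By (3), (4) and backward induction, the table of the node $(\tau_1,\dots,\tau_k)$ is within $(2(T-k)+1)h\le\rho$ of $\tau_k$. The tables of its children therefore lie in the ball of radius $3\rho$ around $\tau_k$. This ball is convex, and $f\le\alpha+4K\rho$ on it. So any binary refinement of the tree is $(\alpha+4\varepsilon/5)$-allowable. Cor. 7 gives $L(\alpha+\varepsilon)\le V$.

*From a tree to a solution.* Take an α-allowable tree. Replace each cut by a martingale walk along its segment, with steps of size at most $\rho/2$, which ends at one of the two children. If the children have equal tables, just draw the child. On reaching a leaf, draw $W$ from its conditional distribution. The joint law of the leaf and $W$ is unchanged. At every stopping time, the position of the walk is the conditional expectation of $M_W$, and $f\le\alpha$ there.

Record the position whenever it has moved by at least $\rho/2$ since the last record, and also when a leaf is reached. After that, repeat the last record. Consecutive records differ by at most $\rho$. Martingale increments are orthogonal, and the total Euclidean variance is at most 1. So the expected number of records with displacement at least $\rho/2$ is at most $4/\rho^2$. By Markov's inequality, a leaf is reached within $T$ records with probability at least $1-\varepsilon$.

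Round the first $T$ records to the grid. Let $o$ be the optimal report for the leaf if one has been reached, and a fixed report otherwise. The joint probabilities of these variables satisfy all the constraints, with (3) and (4) following from the martingale property. Their cost exceeds the loss of the tree by at most $\varepsilon$. Hence $V\le L_{\rm tree}(\alpha)+\varepsilon\le L(\alpha)+\varepsilon$. □

The theorem applies to $RD$ and $|RD|$ when each group has a share of at least $\gamma$ in every block. Replace the denominator $x(1-x)$ by $\max\{x(1-x),\gamma(1-\gamma)\}$, which changes nothing on $\mathcal C$.

The solution of the program describes a tree that attains loss at most $V$. We do not claim that converting this tree into attributes takes polynomial time.

## 5 α-protection and conversations

From now on, $S$ and $Y$ are binary.

### 5.1 Alternating closeness

By (1), a segment consists of parity tables exactly when its ends are parity tables that share $x$ or share $y$. Relative to its parent, each cut must then be 0-close for the group or 0-close for the decision.

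**Definition 9.** A *conversation* is a finite binary tree of points in $[0,1]^2$, with probabilities on its branches. Each internal point is the mean of its two children, and these share their first or their second coordinate. The *profile* of the conversation is the law of the leaf reached.

The *profile* of a dataset is the law of the pair $(x,y)$ computed conditionally on $A$. The profile of a finite partition is defined in the same way.

Conversations are the finite bi-martingales of [1]. Suppose that $S$ and $Y$ are independent and known to two different parties. A public message from the first party changes the public estimate $x$ and leaves $y$ unchanged. A message from the second does the reverse [12]. In a 0-close dataset $y$ is constant, so only the first party speaks.

We compare profiles by the Wasserstein distance $W_1$ for the $\ell_1$ metric on the plane. We write $\operatorname{dist}(\nu)$ for the infimum of $W_1(\nu,\nu')$ over all profiles $\nu'$ of conversations. "Lipschitz" refers to the same metric.

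A function is *separately convex* if it is convex in each variable. Suppose that $\varphi$ is separately convex and 1-Lipschitz on a rectangle, and let $\Pi$ be the coordinatewise projection onto the rectangle. Then

$$z\mapsto\varphi(\Pi z)+\|z-\Pi z\|_1\tag{5}$$

extends $\varphi$ to the plane and keeps both properties.

### 5.2 From α-protection to conversations

Along a conversation, separately convex functions satisfy Jensen's inequality. Along an allowable tree, errors could accumulate over an unbounded number of cuts. The next lemma rules this out.

**Lemma 10.** *There is an absolute constant $C_0$ with the following property. Let $\varphi$ be separately convex and 1-Lipschitz on $[0,1]^2$, and let $\beta>0$. There is a smooth function $F(x,y,r)$ such that, at every table with $|c|\le\beta$, the Hessian of $F$ is positive semidefinite and $|F-\varphi(x,y)|\le C_0\sqrt\beta$.*

*Proof.* See Appendix A. □

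**Theorem 11.** *There is an absolute constant $C$ such that the following hold.*

*(i) Let a dataset be partitioned by a finite binary tree in which every node has $|c|\le\alpha$, and every child has at least a fraction $\lambda>0$ of the mass of its parent. The profile $\nu$ of the leaves satisfies $\operatorname{dist}(\nu)\le C\sqrt{\alpha/\lambda}$.*

*(ii) Let a dataset have continuous attributes, with $|c|\le\alpha$ in every range context. Its profile $\nu$ satisfies $\operatorname{dist}(\nu)\le C\sqrt\alpha$.*

*Proof.* We may assume $\alpha>0$.

(i) Apply (1) to two siblings, with $s\in[\lambda,1-\lambda]$ chosen to give their parent. Since $s(1-s)\ge\lambda/2$, we get $|(x_1-x_0)(y_1-y_0)|\le4\alpha/\lambda$. By (1) again, $|c|\le\beta:=2\alpha/\lambda$ on the whole segment.

Let $z_0$ be the mean of $\nu$, and let $\mathcal K$ be the set of profiles of conversations rooted at $z_0$. This set is convex, since two such conversations can be joined under a new root. By Kantorovich duality, $W_1(\nu,\nu')$ is the maximum of $\int\varphi\,d\nu'-\int\varphi\,d\nu$ over 1-Lipschitz functions $\varphi$ with $\varphi(0)=0$. These functions form a compact convex set, and the expression is continuous and affine in each argument. The minimax theorem [15] gives

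$$\inf_{\nu'\in\mathcal K}W_1(\nu,\nu')=\sup_\varphi\Big(\varphi^*(z_0)-\int\varphi\,d\nu\Big).\tag{6}$$

Here $\varphi^*(z)$ is the infimum of the expected value of $\varphi$ at the leaves of conversations rooted at $z$.

Clearly $\varphi^*\le\varphi$. Joining two conversations whose roots share a coordinate shows that $\varphi^*$ is separately convex.

It is also 1-Lipschitz. Take a conversation rooted at $(x,y)$ and a value $x'>x$. Replace each first coordinate $s$ by $s+(1-s)(x'-x)/(1-x)$. The result is a conversation rooted at $(x',y)$, and the leaves have moved by $x'-x$ on average. For $x'<x$, contract towards 0 instead. The second coordinate is treated in the same way.

Apply Lemma 10 to $\varphi^*$. The function $F$ is convex on the segment of every cut, so $F(M_{\rm root})\le E\,F(M_{\rm leaf})$. Therefore

$$\varphi^*(z_0)\le\int\varphi^*\,d\nu+2C_0\sqrt\beta\le\int\varphi\,d\nu+2C_0\sqrt\beta .$$

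Together with (6), this proves (i).

(ii) Cut each cell at its conditional median, cycling through the attributes. Continuity makes the two halves have equal mass, and all nodes are range contexts. So (i) applies at every depth with $\lambda=1/2$.

Let $\mathcal F_k$ be the partition at depth $k$, and put $\xi=\arctan A_i$. At a step that cuts $A_i$, let $m_k$ be the median of $\xi$ that is used. Then

$$\big|E[\xi\mid\mathcal F_{k+1}]-E[\xi\mid\mathcal F_k]\big|=E\big[\,|\xi-m_k|\ \big|\ \mathcal F_k\big].$$

The left side tends to 0 in $L^1$, so $m_k\to\xi$ in $L^1$ along these steps. Thus the partitions generate $A$ up to null sets. By martingale convergence, their profiles tend to $\nu$. □

Part (i) needs neither continuity nor an infinite population. It applies to any *Mondrian* partition [9] of a finite table, provided that its cuts are $\lambda$-balanced and its nodes satisfy $|RD|\le\alpha$. It also applies to a dataset that is α-protective w.r.t. $|RD|$ and whose binary attributes have undergone independent randomized response with flip probability $\lambda\le1/2$. There, one cuts on the attributes in turn.

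### 5.3 Sharpness

**Theorem 12.** *(i) For every conversation and every $\varepsilon>0$, there is a dataset with continuous attributes that is ε-protective w.r.t. $|RD|$ and whose profile is within $\varepsilon$ of that of the conversation.*

*(ii) For $0<\alpha\le1/3$, there is a dataset with one continuous attribute that is α-protective w.r.t. $|RD|$ and whose profile $\nu$ has $\operatorname{dist}(\nu)\ge\sqrt\alpha/280$.*

*Proof.* (i) Contract the conversation slightly towards $(1/2,1/2)$, so that all its points are interior. Take its leaves as blocks, with parity tables. By (1), every node has a parity table and the tree is 0-allowable. Now apply Thm. 6(ii). If the leaf is recovered with error probability $\varepsilon'$, each coordinate of the profile moves by at most $2\varepsilon'$ on average. A small $\varepsilon'$ gives the claim.

(ii) Put $\delta=\sqrt{\alpha/48}\le1/12$ and $z_0=(1/2,1/2)$. Let $\nu$ give mass $9/20$ to each of $z_0\pm(\delta,\delta)$, and mass $1/20$ to each of $z_0\pm(3\delta,-3\delta)$. Let the attribute be uniform on $[0,1]$. Divide this interval into four parts with those masses, carrying the corresponding parity tables.

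Every context is a mixture of the four tables. So it has $|c|\le9\delta^2$ and $x(1-x)\ge3/16$, which gives $|RD|\le48\delta^2=\alpha$.

On the square with center $z_0$ and half-side $3\delta$, define

$$\varphi(x,y)=\frac{(x-\tfrac12+\delta)_+\,(\tfrac12+\delta-y)_+}{4\delta}.$$

It is separately convex and 1-Lipschitz. Extend it by (5). We have $\varphi(z_0)=\delta/4$ and $\int\varphi\,d\nu=\delta/5$.

Let a conversation have root $z$ and profile $\nu'$, and put $D=W_1(\nu,\nu')$. Comparing means gives $\|z-z_0\|_1\le D$. Hence

$$\delta/5+D\ \ge\ \int\varphi\,d\nu'\ \ge\ \varphi(z)\ \ge\ \delta/4-D .$$

So $D\ge\delta/40\ge\sqrt\alpha/280$. □

**Example 13.** Take the four blocks of the last proof, with $\delta=1/12$. Each has $RD=0$. The whole population also has $RD=0$, because $x$ and $y$ are uncorrelated under $\nu$. In these respects it resembles Ex. 4.

Here, however, $\operatorname{dist}(\nu)\ge1/480$. By Thm. 11(ii), there is $\alpha_1>0$ with the following property. Every continuous recoding that identifies the block with probability at least $1-\alpha_1$ has a range context with $|RD|>\alpha_1$. No choice of continuous attributes removes Simpson's paradox from this population while retaining its information.

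### 5.4 Discrete attributes

Suppose that $|c|\le\alpha$ holds in every block and in the whole dataset. Then the covariance of $x$ and $y$ under the profile is at most $2\alpha$ in absolute value. For binary attributes, zero covariance is already sufficient. Thus Thm. 11(ii) fails for them, as the profile of Ex. 13 shows.

**Theorem 14.** *Let $\nu$ be a finitely supported distribution on $(0,1)^2$ with uncorrelated coordinates. For every $\varepsilon>0$, there is a dataset with binary attributes that is ε-protective w.r.t. $|RD|$ and whose profile is within $\varepsilon$ of $\nu$.*

*Proof.* Assume $\varepsilon<1$. Let $z_0$ be the mean of $\nu$, and put $\eta=\varepsilon/4$. Build a weighted list of points as follows.

- List the atoms of $\nu$, and repeat this list $N$ times. Each occurrence of $z$ gets weight $(1-\eta)\nu(z)/N$.
- Append $z_0$ with weight $\eta$.
- Between consecutive entries $(x,y)$ and $(x',y')$, insert $(x,y')$. The inserted entries get positive weights of total $1/N$.

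Normalize the weights. Call the entries *levels* $l=1,2,\dots$, and give them parity tables. Consecutive levels share a coordinate, so all their mixtures have $RD=0$.

Each complete repetition averages to the parity table at $z_0$, because the coordinates are uncorrelated. So, for large $N$, the table of every final segment of the list lies in a convex neighborhood of that parity table on which $|RD|\le\varepsilon$. Also, for large $N$, the weighted list is within $3\varepsilon/4$ of $\nu$. Fix such an $N$.

At level $l$, let the $d$ attributes be independent bits, each equal to 1 with probability $\theta^l$, where $0<\theta\le1/5$. A context that fixes $a$ ones and $b$ zeros multiplies the weight of level $l$ by

$$H(l)=\theta^{la}(1-\theta^l)^b .$$

If $a=0$, then $H$ is nondecreasing. The context is then a mixture of final segments, so $|RD|\le\varepsilon$.

If $a\ge1$, put $\Lambda=a\log(1/\theta)$. Then

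$$\log\frac{H(l+1)}{H(l)}=b\,\delta_l-\Lambda,\qquad\text{where}\quad\delta_l=\log\frac{1-\theta^{l+1}}{1-\theta^l}\in[(1-\theta)\theta^l,\ \theta^l].$$

Since $\delta_{l+1}\le\delta_l/4$, at most one $l$ has $\Lambda/2<b\delta_l<2\Lambda$. The logarithm is at least $\Lambda$ at the steps with larger $b\delta_l$, and at most $-\Lambda/2$ at the steps with smaller $b\delta_l$. Therefore $H\le\sqrt\theta\,\max H$ outside two consecutive levels. For small $\theta$, this gives $|RD|\le\varepsilon$, uniformly in $a$, $b$ and $d$.

Finally, let $d$ grow. The frequency of ones identifies the level with probability tending to 1, so the profile tends to the weighted list. □

## 6 Related work

**Anonymity and non-discrimination.** The starting point is [13], which derives α-protection from t-closeness and refutes the converse by an example. Its algorithms are heuristics that return generalizations of a finite table. Thms. 6 and 8 concern the larger class of recodings of a population, and they determine the optimum within it. Thm. 6 also covers multi-valued groups and decisions, one of the directions proposed in [13].

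**Fair representations and subgroups.** Recodings that limit discrimination are studied in [19, 3], and optimal trade-offs for demographic parity are computed in [8]. Their constraints do not range over the contexts of the released attributes. Kearns et al. [7] enforce parity on many subgroups by changing the classifier while the attributes stay fixed. In our problem the decisions stay fixed, and the subgroups change with the recoding.

**Exact independence in all contexts.** Geiger and Heckerman [5] show that, in a strictly positive distribution of binary variables, two variables that are independent in every context lie in two independent sets of variables. For $\alpha=0$, the profile is then a product distribution. Ex. 4 and Thm. 6(ii) show that this conclusion is not stable uniformly in the number of attributes.

**Averages in non-convex domains.** Stolyarov and Zatitskiy [16, 17] relate functions whose averages over intervals stay in a non-convex domain to martingales in that domain. For one attribute and range contexts, the counterpart of Thm. 6(ii) is [17, Thm. 2.3]. Our use of rapidly repeated patterns follows their homogenization, an idea that they credit to Nazarov. The splitting argument in Thm. 6(i) and the use of locally convex functions also follow that line of work. What Lemma 5 adds is control of all Bernoulli sums, and hence of all disjunctive contexts.

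**Bi-martingales and separate convexity.** Bi-martingales and their duality with separately convex functions are due to Aumann and Hart [1]. They appear in the study of Bayesian conversations [12] and of secure computation [2]. Separately convex functions, including products of positive parts, are classical in the calculus of variations [18, 11]. The proof of Lemma 10 uses an interpolation argument in the manner of Glaeser [6], and anisotropic estimates in the spirit of Fefferman and Phong [4]. We know of no earlier form of that lemma or of the rate in Thm. 11.

## 7 Conclusions

For continuous recodings and continuous measures, we have replaced the sufficient condition of t-closeness by one that is also necessary, up to arbitrarily small slack. It consists of a tree of cuts, checked one pair of siblings at a time. For Lipschitz measures and fixed numbers of groups and decisions, it reduces the optimal trade-off to linear programming. For binary groups and decisions and the two-sided risk difference, the condition tends to alternating 0-closeness for the group and for the decision, at the optimal rate $\sqrt\alpha$.

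Three questions remain open. The number of attributes in our construction grows at least geometrically with the depth of the tree, and we do not know whether this is necessary. The optimal rate in Thm. 11 is unknown for multi-valued groups and decisions. Finally, it remains to be seen how much of the gap between t-closeness and the optimum can be recovered by releases whose attributes keep their original meaning.

## A Appendix

We prove Lemma 10. Throughout, $C$ denotes absolute constants that may change from line to line.

**Rescaling.** Extend $\varphi$ to the plane by (5). Let $\beta_0\le1$ be an absolute constant, to be chosen at the end, and put $\rho=\sqrt{\beta/\beta_0}$. Replace $\varphi(x,y)$ by $\varphi(\rho x,\rho y)/\rho$, which is again separately convex and 1-Lipschitz. It suffices to find $F$ for the rescaled function such that, wherever $|r-xy|\le\beta_0$ and $(x,y)\in[0,1/\rho]^2$:

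- the Hessian of $F$ is positive semidefinite;
- $|F-\varphi|\le C$.

The function $\rho\,F(x/\rho,y/\rho,r/\rho^2)$ then proves the lemma.

**Smoothing.** Let $k(s)=\frac12(1+s^2)^{-3/2}$. It satisfies $\int k=1$, $\int|s|\,k(s)\,ds=1$, and $|k^{(j)}|\le Ck$ for $j\le4$. Moreover, for $s\ge1$ and every $w$,

$$\int_{-s}^{s}k(w+t)\,dt\le Cs^3k(w).\tag{7}$$

Indeed, if $|w|\le2s$, the integral is at most 1 and $k(w)\ge1/(Cs^3)$. If $|w|>2s$, the integrand is at most $8k(w)$.

Put $\kappa=\min\{1,\rho^2\}$, and define

$$\psi=\varphi*(k\otimes k)+\kappa(x^2+y^2),\qquad u=\psi_{xx},\qquad v=\psi_{yy}.$$

Then $|\psi-\varphi|\le4$ on $[0,1/\rho]^2$. Since $\varphi$ is Lipschitz, $u$, $v$ and $|\psi_{xy}|$ are at most $C$.

By separate convexity, $u$ and $v$ are convolutions of $k\otimes k$ with nonzero nonnegative measures. They are therefore positive, and for $a+b\le4$,

$$|\partial_x^a\partial_y^bu|\le Cu,\qquad|\partial_x^a\partial_y^bv|\le Cv.\tag{8}$$

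By (7), for $s\ge1$,

$$\int_{-s}^sv(x,y+t)\,dt\le Cs^3v(x,y).\tag{9}$$

**An anisotropic estimate.** At a given point, put $\theta=\min\{1,(v/u)^{1/4}\}$. We claim that

$$|\partial_x^a\partial_y^bu|\le C\,u\,\theta^b\qquad(a+b\le3).\tag{10}$$

For $b=0$ or $\theta=1$, this is (8). For $b\ge2$, the identity $u_{yy}=v_{xx}$ and (8) bound the left side by $C\min\{u,v\}=Cu\theta^4$.

Now let $b=1$ and $\theta<1$. Let $H$ be either $u$ or $C_1u+\partial_x^au$, where $a\in\{1,2\}$ and $C_1$ is the constant in (8). Then $0\le H\le Cu$ and $|H_{yy}|\le Cv$ everywhere. For $s\ge1$, Taylor's formula and (9) give

$$0\le H(x,y\pm s)\le H(x,y)\pm sH_y(x,y)+Cs^4v(x,y).$$

Hence $|H_y|\le C(u/s+s^3v)$. The choice $s=1/\theta$ yields $|H_y|\le Cu\theta$. Applying this first to $u$, and then to the other choices of $H$, proves (10).

**The function $F$.** Put $g=u_y/\sqrt u$ and $\tilde g=v_x/\sqrt v$. With $c=r-xy$, define

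$$F=\psi+c\,\psi_{xy}+2c^2(g^2+\tilde g^2).$$

By (8), $g^2\le Cu$ and $\tilde g^2\le Cv$. So $|F-\varphi|\le C$ when $|c|\le1$ and $(x,y)\in[0,1/\rho]^2$.

Let primes denote derivatives along a straight line in $(x,y,r)$-space. Put $\xi=x'$, $\eta=y'$ and $\zeta=c'$. Then $c''=-2\xi\eta$. Write

$$Q=u\xi^2+v\eta^2 .$$

In the second derivative of $\psi+c\,\psi_{xy}$, the terms containing $\psi_{xy}\xi\eta$ cancel, leaving

$$(\psi+c\,\psi_{xy})''=Q+2\zeta(u_y\xi+v_x\eta)+c\,(u_{xy}\xi^2+2u_{yy}\xi\eta+v_{xy}\eta^2).$$

The last bracket is at most $CQ$ in absolute value, by (8) and $|u_{yy}|\le C\sqrt{uv}$. Also, $2\zeta u_y\xi\ge-2\zeta^2g^2-u\xi^2/2$, and symmetrically for $v$. Hence

$$(\psi+c\,\psi_{xy})''\ge Q/2-2\zeta^2(g^2+\tilde g^2)-C|c|\,Q.\tag{11}$$

Next, put $\omega=|\xi|+\theta|\eta|$. By (10), for $j=0,1,2$, the $j$-th derivatives of $u$ and $u_y$ along the line are bounded by $Cu\omega^j$ and $Cu\theta\omega^j$, respectively. It follows that

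$$|g|\le C\sqrt u\,\theta,\qquad|g'|\le C\sqrt u\,\theta\,\omega,\qquad|g''|\le C\sqrt u\,\theta\,\omega^2 .$$

Since $u\theta^2\le\sqrt{uv}$ and $u\theta^2\omega^2\le2Q$, we obtain

$$g^2|\xi\eta|+g'^2+|gg''|\le CQ .$$

For $|c|\le1$, this and the inequality $8c\zeta gg'\ge-\zeta^2g^2-16c^2g'^2$ give

$$(c^2g^2)''=(2\zeta^2-4c\,\xi\eta)g^2+8c\zeta gg'+2c^2(g'^2+gg'')\ \ge\ \zeta^2g^2-C|c|\,Q.\tag{12}$$

The same bound holds for $\tilde g$, by exchanging $x$ and $y$. Adding twice (12), for both $g$ and $\tilde g$, to (11) yields

$$F''\ge\big(\tfrac12-C|c|\big)\,Q .$$

This is nonnegative for $|c|\le\beta_0:=\min\{1,1/(2C)\}$, which completes the proof. □
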